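\documentclass[11pt]{article}
\usepackage[left=1.25in, top=1in, bottom=1in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\DSf}{\mathsf{D}}
\newcommand{\BCal}{\mathscr{B}}
\newcommand{\FCal}{\mathscr{F}}
\newcommand{\GCal}{\mathscr{G}}
\newcommand{\MCal}{\mathscr{M}}
\newcommand{\RCal}{\mathscr{R}}
\newcommand{\SCal}{\mathscr{S}}
\newcommand{\XCal}{\mathscr{X}}
\newcommand{\YCal}{\mathscr{Y}}
\newcommand{\RF}{\mathfrak{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\drm}{\mathrm{d}}
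\newcommand{\Floc}{\FCal^{\rm loc}}
\newcommand{\Fglob}{\FCal^{\rm global}}
\newcommand{\gtrue}{\gamma_{f^{\rm true}}}

\title{Generalization of Retrieval-based Models\\ without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Retrieval-based models predict with the help of labeled examples that resemble the input. A basic instance is \emph{local empirical risk minimization} (local ERM), which fits a fresh model to the training examples near each test point. Basu, Rawat, and Zaheer (2022) bounded its excess risk by two approximation terms plus a generalization term, which they controlled through Rademacher complexity and concentration inequalities. In this paper, we give a short, elementary proof of their theorem. We compare the loss at the test point directly with the loss on the retrieved set, so that the only statistical fact required is that a sample mean is unbiased. The resulting bound is also stronger. The approximation terms keep their constants, and the entire generalization term is replaced by a multiple of the probability that nothing is retrieved. Two of the original hypotheses are no longer needed.
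\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction task that is hard as a whole can be easy near any given input. Local learning \citep{bottou1992} takes advantage of this: given a test input, it (1) collects the nearby training examples, (2) minimizes the empirical risk on them over a simple class, and (3) evaluates the minimizer at the input. The same recipe underlies test-time training of large models on retrieved neighbors \citep{hubotter2025}.

\citet{basu2022} developed a statistical framework for this method in multiclass classification. Their main result (Theorem~3.4 there) bounds the expected excess risk by three terms: (I) the cost of using a simple class in each neighborhood, (II) the cost of moving between a test point and its neighbors, and (III) the generalization error of the local fit. Their proof splits the excess risk into four parts. It treats one part by a uniform deviation bound based on Rademacher complexity and another by Hoeffding's inequality. It then turns these high-probability statements into expectations, with the help of an independence assumption on the size of the retrieved set. This raises a question: \textit{How much of this statistical machinery does the theorem require?}

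We show that it can all be removed. The original argument travels from the test loss of the fitted scorer to its local population risk, and from there to its empirical risk. The first step costs a part of (II), and the second requires uniform convergence. However, the estimate behind the first step holds for each neighbor separately. It can therefore be averaged over the retrieved examples themselves, at exactly the same cost. The population risk of the fitted scorer then never appears, and there is no generalization gap to control.

In summary, our contributions are: 1) A self-contained proof of the theorem of \citet{basu2022} that uses no symmetrization, concentration inequality, or complexity measure (Cor.~\ref{cor:original}); 2) A stronger bound, in which (III) is absent under the original hypotheses (Thm.~\ref{thm:main}); and 3) Removing both the independence assumption and the assumption that the retrieved set is almost surely nonempty.

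\section{Problem setup}
\label{sec:setup}

We recall the framework of \citet{basu2022} and largely keep its notation.

\subsection{Multiclass classification}

Let $(\XCal,\drm)$ be a separable metric space, such as a subset of Euclidean space, and let $\YCal$ be a finite set of at least two labels. The training set $\SCal$ consists of $n$ i.i.d.\ examples from a distribution $\DSf$ on $\XCal\times\YCal$, and $Z=(X,Y)\sim\DSf$ is an independent test example. Expectations without a subscript are over both $\SCal$ and $Z$.

A \emph{scorer} is a map $f:\XCal\to\R^{|\YCal|}$. Its \emph{margin} and its \emph{loss} at $z=(x,y)$ are
\begin{align}
\label{eq:margin}
\gamma_f(z)=f_y(x)-\max\nolimits_{s\neq y}f_s(x)
\qquad\text{and}\qquad
\ell_f(z)=\ell\big(\gamma_f(z)\big),
\end{align}
where $\ell:\R\to\R$ is $L_\ell$-Lipschitz. For a class $\FCal$ of scorers, put $\|\FCal\|_\infty=\sup_{f\in\FCal}\sup_{x\in\XCal}\|f(x)\|_\infty$. Margins of scorers in $\FCal$ have absolute value at most $2\|\FCal\|_\infty$, so
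\begin{align}
\label{eq:range}
|\ell_f(z)-\ell_g(z')|\le 4L_\ell\|\FCal\|_\infty
\qquad\text{for all } f,g\in\FCal \text{ and all } z,z'.
\end{align}
The benchmark $f^*$ is a minimizer of the risk $\E[\ell_f(Z)]$ over a class $\Fglob$.

\subsection{Data distributions with local regularity}

Fix a radius $r>0$ and let $\BCal^{x,r}=\{x'\in\XCal:\drm(x,x')\le r\}$. By separability, the mass $p(x)=\DSf(\BCal^{x,r}\times\YCal)$ is positive for almost every $x$, and we only consider such $x$. Let $\DSf^{x,r}$ be $\DSf$ conditioned on $\BCal^{x,r}\times\YCal$, and define the \emph{local risk} $R^x(f)=\E_{Z'\sim\DSf^{x,r}}[\ell_f(Z')]$.

\emph{Local regularity} asks for classes $\FCal^x$, one for each $x$, and a single class $\Floc$ such that
\begin{align*}
\inf_{f\in\FCal^x}R^x(f)\le\inf_{f\in\Fglob}R^x(f)+\varepsilon_{\XCal}
\qquad\text{and}\qquad
\inf_{f\in\Floc}R^x(f)\le\inf_{f\in\FCal^x}R^x(f)+\varepsilon_{\rm loc}.
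\end{align*}
We assume this throughout. Since $f^*\in\Fglob$, it gives
\begin{align}
\label{eq:regular}
\inf\nolimits_{g\in\Floc}R^x(g)\le R^x(f^*)+\varepsilon_{\XCal}+\varepsilon_{\rm loc}.
\end{align}

\subsection{Retrieval-based classification model}

The \emph{retrieved set} $\RCal^x$ consists of the training examples whose instance lies in $\BCal^{x,r}$, counted with multiplicity. When it is nonempty, local ERM returns
\begin{align}
\label{eq:erm}
\hat f^x\in\operatorname*{arg\,min}_{f\in\Floc}\hat R^x(f),
\qquad
\hat R^x(f)=\frac{1}{|\RCal^x|}\sum\nolimits_{z'\in\RCal^x}\ell_f(z').
\end{align}
When it is empty, $\hat f^x$ may be any member of $\Floc$. As usual, we take minimizers to exist and to be selected measurably.

\citet{basu2022} describe the size of the retrieved set by numbers $N(r,\delta)>0$ satisfying
\begin{align}
\label{eq:N}
\Prob\big(|\RCal^X|<N(r,\delta)\big)\le\delta .
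\end{align}
They also assume that $\Prob(\RCal^X=\emptyset)=0$. We do not make this last assumption.

\section{Local empirical risk minimization}
\label{sec:local}

A scorer $f$ is \emph{$L$-coordinate Lipschitz} if $|f_y(x)-f_y(x')|\le L\,\drm(x,x')$ for all $y$, $x$, and $x'$. The members of $\Floc$ and $\Fglob$ are assumed to be $L_{\rm loc}$- and $L_{\rm global}$-coordinate Lipschitz, respectively. We take $\|\Floc\|_\infty$ and $\|\Fglob\|_\infty$ to be finite, as both appear in the bound to be proved. The remaining assumption concerns the labels.

\begin{definition}[Weak margin condition; cf.\ \citealp{doring2018}]
The \emph{$(\alpha,c)$-weak margin condition} holds for $f$ if $\Prob(|\gamma_f(Z)|\le t)\le c\,t^\alpha$ whenever $t\ge0$.
\end{definition}

\begin{assumption}[True scorer]
\label{assum:true}
Some $L_{\rm true}$-coordinate Lipschitz scorer $f^{\rm true}$ satisfies the $(\alpha_{\rm true},c_{\rm true})$-weak margin condition and has $\gtrue(Z)>0$ almost surely.
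\end{assumption}

We call an example $z$ \emph{correctly labeled} if $\gtrue(z)>0$. Assumption~\ref{assum:true} is Assumption~3.2 of \citet{basu2022} without the requirement that $|\RCal^X|$ be independent of $\gtrue(Z)$.\footnote{Two conventions of that paper are made explicit here. Positivity of the true margin refers to examples drawn from $\DSf$, since two labels cannot both have positive margin at one instance. Also, retrieval and the Lipschitz condition use the same metric, which is the Euclidean one in the original proof.}

\subsection{Excess risk bound for local ERM}
\label{sec:bound}

For a class $\FCal$ of $L$-coordinate Lipschitz scorers, define
\begin{align*}
\omega_{\FCal}(z)&=2L_\ell\Big(Lr+\big(\max\{Lr,2\|\FCal\|_\infty\}-Lr\big)\,\mathbf{1}\{\gtrue(z)\le 2L_{\rm true}r\}\Big),\\
\MCal_r(L;\FCal)&=2L_\ell\Big(Lr+\big(\max\{Lr,2\|\FCal\|_\infty\}-Lr\big)\,c_{\rm true}(2L_{\rm true}r)^{\alpha_{\rm true}}\Big).
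\end{align*}
The second quantity is written $\MCal_r(L;\ell,f_{\rm true},\FCal)$ by \citet{basu2022}. We begin with an estimate that occurs inside the proof of their Lemma~B.1, and which we reprove in a few lines.

\begin{lemma}
\label{lem:osc}
Let Assumption~\ref{assum:true} hold, and let $\FCal$ be a bounded class of $L$-coordinate Lipschitz scorers. If $z=(x,y)$ and $z'=(x',y')$ are correctly labeled and $\drm(x,x')\le r$, then
\[
|\ell_f(z)-\ell_f(z')|\le\omega_{\FCal}(z)\qquad\text{for every } f\in\FCal.
\]
Moreover, $\E[\omega_{\FCal}(Z)]\le\MCal_r(L;\FCal)$.
\end{lemma}

The lemma is deterministic in $f$ and $z'$. It therefore applies to the fitted scorer on its own training examples, and this yields our main result.

\begin{theorem}
\label{thm:main}
Under local regularity and Assumption~\ref{assum:true}, local ERM satisfies
\begin{align*}
\E\big[\ell_{\hat f^X}(Z)-\ell_{f^*}(Z)\big]
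&\le\underbrace{\varepsilon_{\XCal}+\varepsilon_{\rm loc}}_{\rm (I)}
+\underbrace{\MCal_r(L_{\rm loc};\Floc)+\MCal_r(L_{\rm global};\Fglob)}_{\rm (II)}\\
&\qquad+4L_\ell\|\Floc\|_\infty\,\Prob(\RCal^X=\emptyset).
\end{align*}
\end{theorem}

To state the original bound, let $\GCal(Z)=\{z'\mapsto\ell_f(z')-\ell_f(Z):f\in\Floc\}$. For a sample $T=(z_1,\dots,z_m)$ and independent uniform signs $\sigma_i$, write $\RF_T(\GCal)=\frac1m\E_\sigma\sup_{h\in\GCal}\sum_i\sigma_ih(z_i)$ for the empirical Rademacher complexity, with $\RF_\emptyset=0$.

\begin{corollary}[Theorem~3.4 of \citealp{basu2022}]
\label{cor:original}
In the setting of Thm.~\ref{thm:main}, let $N(r,\delta)$ satisfy \eqref{eq:N}, where $\delta>0$ (and $\delta\le4$, so that the square roots below are defined). Then $\E[\ell_{\hat f^X}(Z)-\ell_{f^*}(Z)]\le{\rm (I)}+{\rm (II)}+{\rm (III)}$, where
\begin{align*}
{\rm (III)}&=2\,\E\big[\RF_{\RCal^X}(\GCal(Z))\big]
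+5\,\MCal_r(L_{\rm loc};\Floc)\sqrt{\frac{2\ln(4/\delta)}{N(r,\delta)}}\\
&\qquad+4\delta L_\ell\|\Floc\|_\infty\Big(2+\sqrt{2\ln(4/\delta)}\Big).
\end{align*}
\end{corollary}

Appendix~\ref{app:proofs} contains the complete proofs of all three statements. They rely on no outside result.

\medskip
\noindent\textbf{Implications of the excess risk bound.}~Under the original hypotheses, the last term of Thm.~\ref{thm:main} is zero, so (I) and (II) alone bound the excess risk. It is nevertheless important to allow empty retrieved sets. Indeed, $\Prob(\RCal^X=\emptyset)=\E[(1-p(X))^n]$, which vanishes only when almost every ball carries all the mass of $\DSf$. Thm.~\ref{thm:main} and Cor.~\ref{cor:original} apply to balls of any mass.

A trade-off in the radius remains, but its statistical side is now governed by how well the sample covers the instance space. Suppose that $\XCal$ is partitioned into $K$ measurable cells of diameter at most $r$, with masses $p_1,\dots,p_K$. Retrieval can fail only if the cell of $X$ contains no training instance. Hence, as in \citet[Lemma~19.2]{ssbd2014},
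\[
\Prob(\RCal^X=\emptyset)\le\sum\nolimits_{j}p_j(1-p_j)^n\le\sum\nolimits_{j}p_je^{-np_j}\le\frac{K}{en}.
\]
Enlarging $r$ allows a smaller $K$ and increases (II). Apart from the approximation error (I), the class $\Floc$ enters only through $L_{\rm loc}$ and $\|\Floc\|_\infty$. In particular, the separate Rademacher estimates for kernel classes and neural networks in \citet{basu2022} are not needed to apply the bound.

\section{Related work and discussion}
\label{sec:related}

\textbf{Local learning and retrieval.}~Local learning algorithms were proposed by \citet{bottou1992} and analyzed through uniform convergence by \citet{vapnik1993}. The closest work to ours is \citet{basu2022}, whose conference version is \citet{basu2023}; our numbering and comparisons refer to the former. The framework, the terms (I) and (II), and the estimate in Lem.~\ref{lem:osc} are theirs. What we add is the observation that this estimate, averaged over the retrieved sample, already proves the theorem. We know of no earlier proof that avoids the generalization term. Later studies treat other settings, including trained retrievers \citep{basu2024}, sparse concept models \citep{hubotter2025}, and retrieval under distribution shift \citep{zhu2026}.

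\medskip
\noindent\textbf{Robustness and nearest neighbors.}~The principle that similar losses on nearby examples can replace a complexity argument is the algorithmic robustness of \citet{xu2012}. Their bounds also pay for estimating the masses of the cells of a partition. No such cost arises here, because every retrieved example is close to the test point. Comparing a test point directly with its neighbors is classical for nearest neighbor rules \citep{cover1967,chaudhuri2014}. Recently, \citet{banerjee2026} used a Lipschitz bound to transfer training error to the query for locally trained networks, in a regression setting where the noise is handled by local Gaussian complexity. Finally, using unbiasedness for a fixed comparator is standard in expected risk bounds for ERM \citep[Theorem~26.3]{ssbd2014}. Applying that textbook bound in each ball would avoid the concentration step of the original proof, but it would still require symmetrization and leave the Rademacher term.

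\medskip
\noindent\textbf{Conclusion and future direction.}~The excess risk bound for local ERM follows from a pointwise continuity estimate, the definition of ERM, and the unbiasedness of a sample mean. We have not addressed the separate results of \citet{basu2022} on learned representations and extended feature spaces. Our bound also does not say that retrieving more examples is useless in practice. It shows that, once (II) is paid in full, one example is enough for the guarantee. To exhibit a benefit from many neighbors, an analysis must either improve on (II) or allow noisy labels, for which Lem.~\ref{lem:osc} no longer applies.

\begin{thebibliography}{99}

\bibitem[Banerjee and Sarkar(2026)]{banerjee2026}
B.~Banerjee and S.~Sarkar.
\newblock Training neural networks to be locally adaptive.
\newblock arXiv:2611.22198, 2026.

\bibitem[Basu et~al.(2022)]{basu2022}
S.~Basu, A.~S. Rawat, and M.~Zaheer.
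\newblock Generalization properties of retrieval-based models.
\newblock arXiv:2210.02617, 2022.

\bibitem[Basu et~al.(2023)]{basu2023}
S.~Basu, A.~S. Rawat, and M.~Zaheer.
\newblock A statistical perspective on retrieval-based models.
\newblock In \emph{ICML}, PMLR 202:1852--1886, 2023.

\bibitem[Basu et~al.(2024)]{basu2024}
S.~Basu, A.~S. Rawat, and M.~Zaheer.
\newblock A statistical framework for data-dependent retrieval-augmented models.
\newblock In \emph{ICML}, PMLR 235:3197--3223, 2024.

\bibitem[Bottou and Vapnik(1992)]{bottou1992}
L.~Bottou and V.~Vapnik.
\newblock Local learning algorithms.
\newblock \emph{Neural Computation}, 4(6):888--900, 1992.

\bibitem[Chaudhuri and Dasgupta(2014)]{chaudhuri2014}
K.~Chaudhuri and S.~Dasgupta.
\newblock Rates of convergence for nearest neighbor classification.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Cover and Hart(1967)]{cover1967}
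T.~Cover and P.~Hart.
\newblock Nearest neighbor pattern classification.
\newblock \emph{IEEE Transactions on Information Theory}, 13(1):21--27, 1967.

\bibitem[D\"oring et~al.(2018)]{doring2018}
M.~D\"oring, L.~Gy\"orfi, and H.~Walk.
\newblock Rate of convergence of $k$-nearest-neighbor classification rule.
\newblock \emph{Journal of Machine Learning Research}, 18(227):1--16, 2018.

\bibitem[H\"ubotter et~al.(2025)]{hubotter2025}
J.~H\"ubotter, P.~Wolf, A.~Shevchenko, D.~J\"uni, A.~Krause, and G.~Kur.
\newblock Specialization after generalization: Towards understanding test-time training in foundation models.
\newblock arXiv:2509.24510, 2025.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd2014}
S.~Shalev-Shwartz and S.~Ben-David.
\newblock \emph{Understanding Machine Learning: From Theory to Algorithms}.
\newblock Cambridge University Press, 2014.

\bibitem[Vapnik and Bottou(1993)]{vapnik1993}
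V.~Vapnik and L.~Bottou.
\newblock Local algorithms for pattern recognition and dependencies estimation.
\newblock \emph{Neural Computation}, 5(6):893--909, 1993.

\bibitem[Xu and Mannor(2012)]{xu2012}
H.~Xu and S.~Mannor.
\newblock Robustness and generalization.
\newblock \emph{Machine Learning}, 86(3):391--423, 2012.

\bibitem[Zhu et~al.(2026)]{zhu2026}
Y.~Zhu, N.~Deng, Y.~Li, N.~Shi, and C.~Scott.
\newblock Retrieval-based in-context learning: A domain adaptation framework.
\newblock arXiv:2610.05717, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Proofs for Section~\ref{sec:bound}}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:osc}}

For an $L$-coordinate Lipschitz scorer and a fixed label, each of the two terms of the margin in \eqref{eq:margin} changes by at most $Lr$ between $x$ and $x'$. So if $y'=y$, then $|\ell_f(z)-\ell_f(z')|\le2L_\ell Lr\le\omega_{\FCal}(z)$.

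If $y'\neq y$, then $\gtrue(x',y)<0$, because $y'$ is the unique top-scoring label of $f^{\rm true}$ at $x'$. The same Lipschitz estimate, applied to $f^{\rm true}$, gives $\gtrue(x,y)\le2L_{\rm true}r$. Hence $\omega_{\FCal}(z)\ge4L_\ell\|\FCal\|_\infty$, and \eqref{eq:range} gives the claim.

Finally, $\gtrue(Z)>0$ almost surely, so the weak margin condition bounds the mean of the indicator in $\omega_{\FCal}(Z)$ by $c_{\rm true}(2L_{\rm true}r)^{\alpha_{\rm true}}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Almost surely, the test example and all training examples are correctly labeled. Fix a correctly labeled $z=(x,y)$ with $p(x)>0$, and fix any $g\in\Floc$.

If $\RCal^x\neq\emptyset$, averaging Lem.~\ref{lem:osc} over $z'\in\RCal^x$ and then using \eqref{eq:erm} gives
\[
\ell_{\hat f^x}(z)\;\le\;\hat R^x(\hat f^x)+\omega_{\Floc}(z)\;\le\;\hat R^x(g)+\omega_{\Floc}(z).
\]
Given which training indices are retrieved, each retrieved example has law $\DSf^{x,r}$, so $\hat R^x(g)$ has conditional mean $R^x(g)$. If $\RCal^x=\emptyset$, then \eqref{eq:range} gives $\ell_{\hat f^x}(z)\le R^x(g)+4L_\ell\|\Floc\|_\infty$. Since $\omega_{\Floc}\ge0$, the two cases combine to
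\[
\E_{\SCal}\big[\ell_{\hat f^x}(z)\big]\le R^x(g)+\omega_{\Floc}(z)+4L_\ell\|\Floc\|_\infty\,\Prob_{\SCal}(\RCal^x=\emptyset).
\]
Take the infimum over $g$. By \eqref{eq:regular}, and by Lem.~\ref{lem:osc} for $f^*$ averaged over $z'\sim\DSf^{x,r}$,
\[
\inf_{g\in\Floc}R^x(g)\;\le\;R^x(f^*)+\varepsilon_{\XCal}+\varepsilon_{\rm loc}
\;\le\;\ell_{f^*}(z)+\omega_{\Fglob}(z)+\varepsilon_{\XCal}+\varepsilon_{\rm loc}.
\]
Integrating over $z\sim\DSf$ and applying $\E[\omega_{\FCal}(Z)]\le\MCal_r(L;\FCal)$ to both classes proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:original}}

The first summand of (III) is nonnegative, since the expectation of a supremum of mean-zero variables is nonnegative. The second is nonnegative as well, and the third is at least $4\delta L_\ell\|\Floc\|_\infty$. Because $N(r,\delta)>0$, \eqref{eq:N} implies $\Prob(\RCal^X=\emptyset)\le\delta$. Thus the last term of Thm.~\ref{thm:main} is at most (III). \qed

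\end{document}
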